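# Convergence rates in distance for the full-ranking simplex algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** To show that ranking is more informative than selection, Teytaud and Gelly [11] designed an algorithm which ranks the $d+1$ vertices of a simplex and keeps one of its $(d+1)!$ barycentric cells. They measured its progress by the volume of the cell, for which it matches their entropy bound. We ask how fast it approaches the optimum. The volume suggests a factor $e/d$ per epoch on the distance. We prove that, for almost every optimum, the factor is asymptotic to
$$\sqrt{\frac{2\ln d}{\pi d}}\qquad(d\to\infty).$$
The algorithm therefore still outperforms selection, but needs twice as many evaluations as the entropy bound. We also find the rate of every moment of the error, with a transition at the second moment, and we show that the width of the cell shrinks by a factor asymptotic to $\sqrt{3/2}/d$. This determines the largest and smallest Lyapunov exponents of random barycentric subdivision in high dimension, up to an additive $o(1)$.

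## 1 Introduction

An algorithm which only learns which of its offspring are selected cannot reduce the distance to the optimum faster than by a factor $1-O(1/d)$ per evaluation ([11]; see [5] for refinements). Theorem 4 of [11] escapes this limitation with full rankings, but it does so for the volume of the region containing the optimum. A region of small volume can be long, so the convergence rate in distance does not follow.

The regions are the cells of iterated barycentric subdivision. In the plane, almost all of them become flat exponentially fast [2, 4, 8], with an exponent that is known numerically [12]. Their shapes in higher dimension are studied qualitatively in [9, 10]. For large $d$, the only earlier bounds we know on the contraction of a typical diameter are the elementary ones: it lies between $(d+1)!^{-1/d}\sim e/d$ and $d/(d+1)$. The classical computations of Lyapunov exponents in high dimension [3] require the law of the one-step growth to be independent of the direction, which is false here.

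In this paper we prove the following rates per epoch, as $d\to\infty$:

- the distance to the optimum almost surely contracts by $(1+o(1))\sqrt{2\ln d/(\pi d)}$, and no other way of extracting an estimate from the same rankings does better (theorem 5);
- the $L^p$ error has the same asymptotic rate for $p<2$, but its rate is asymptotic to $\sqrt{\ln d/d}$ for $p=2$ and to $(\zeta(p-1)/d)^{1/p}$ for $p>2$ (theorem 7);
- the width of the cell almost surely contracts by $(1+o(1))\sqrt{3/2}/d$ (theorem 8).

Here is an informal explanation of the constant $2/\pi$. Project the vertices on a line and center the resulting numbers. An epoch shuffles these numbers and replaces them by their running averages. The $k$-th average typically involves the $j$-th largest number only if $jk\gtrsim d$, and it becomes roughly the $k$-th largest number of the next epoch. Let $f(v)$ be the density of the sum of squares at logarithmic rank $v=\ln j\in[0,L]$, where $L\approx\ln d$. Then an epoch acts like
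$$f\longmapsto\Big(u\mapsto\frac1d\int_{L-u}^{L}f(v)\,dv\Big).$$
This operator has the positive eigenfunction $\sin(\pi u/2L)$, with eigenvalue $2L/(\pi d)$. The formal proof uses this sine as a weight on the sorted coordinates.

## 2 General framework

Put $N=d+1$ and $L=\ln N$. We write $|x|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The constants $c,C$ and those in $O(\cdot)$ are absolute, except that they may depend on the order $p$ of a moment. In asymptotic estimates, $N$ is assumed large enough.

**The algorithm.** Start from a non-degenerate simplex $T_0\subset\mathbb R^d$. Epoch $n\ge1$ is as follows:

1. evaluate the vertices $v_1,\dots,v_N$ of $T_{n-1}$, and let the permutation $\sigma_n$ list them from best to worst;
2. let $T_n$ be the simplex with vertices $(v_{\sigma_n(1)}+\dots+v_{\sigma_n(k)})/k$, for $1\le k\le N$;
3. propose a point $\hat x_n\in T_n$ depending only on $\sigma_1,\dots,\sigma_n$, for example the centroid.

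The cell $T_n$ consists of the points of $T_{n-1}$ whose barycentric coordinates decrease along $\sigma_n$. In a regular simplex, this means that their distances to the vertices increase along $\sigma_n$, which is the description used in [11].

**What is assumed on the fitness.** The cells are nested, so the algorithm can only converge to the optimum $fit^*$ if $fit^*\in T_n$ for all $n$. This is our only assumption, and it is the property for which the fitnesses of [11, theorem 4] are designed. It can always be arranged, since $d$ of the vertices of each new cell have never been visited and can be given any ranks.

For almost every $fit^*$, this property determines the whole run. We take $fit^*$ uniform in $T_0$. The $N!$ cells of a simplex have equal volumes. Hence the $\sigma_n$ are independent and uniform, and given $\sigma_1,\dots,\sigma_n$ the optimum is uniform in $T_n$.

**Why this is a product of random matrices.** Let $H=\{x\in\mathbb R^N:\sum x_j=0\}$, and let $\Pi$ be the orthogonal projection on $H$. For a uniform permutation $\sigma$, define
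$$(Px)_k=x_{\sigma(k)},\qquad (Ax)_k=\frac{x_1+\dots+x_k}{k},\qquad (Bz)_k=k(z_k-z_{k+1}),$$
with $z_{N+1}=0$. Let $M=\Pi AP$, acting on $H$. The matrix $A$ fixes constant vectors and $B=(A^{-1})^{\mathsf T}$. So $B$ preserves $H$, and the inverse transpose of $M$ on $H$ is $BP$. Hardy's inequality $\|A\|\le2$ and the bound $\|B\|\le 2N$ give, for $x,z\in H$,
$$|Mx|\ge |x|/(2N),\qquad |BPz|\ge|z|/2.\tag{1}$$

Let $M_n$ correspond to $\sigma_n$, and let $G_n=M_n\cdots M_1$. The centered values of a linear form at the vertices of $T_0$ form a vector $x\in H$. Its centered values at the vertices of $T_n$ are then $G_nx$. Since $\max x_j-\min x_j$ is a norm on $H$, we have, up to factors depending only on $T_0$,
$$\operatorname{diam}T_n\asymp\|G_n\|,\qquad \operatorname{width}T_n\asymp\|G_n^{-1}\|^{-1}.$$

For products of i.i.d. matrices from a finite set of invertible matrices, $\frac1n\ln\|G_n\|$ converges almost surely to $\lim\frac1nE\ln\|G_n\|$ [6]. We can therefore define the constants
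$$\rho=\lim\|G_n\|^{1/n},\qquad \rho_{\min}=\lim\|G_n^{-1}\|^{-1/n},\qquad \rho_p=\lim\big(E\|G_n\|^p\big)^{1/(np)}.$$
The last limit exists for all $p>0$ by submultiplicativity, and $\rho\le\rho_p$ by Jensen's inequality.

**Lemma 1: these are the rates of the error.** *Almost surely $|\hat x_n-fit^*|^{1/n}\to\rho$. For every $p>0$, $(E|\hat x_n-fit^*|^p)^{1/(np)}\to\rho_p$. Allowing $\hat x_n$ to lie outside $T_n$ does not give smaller rates.*

**Proof:** Let $D=\operatorname{diam}T_n$. If $\hat x_n\in T_n$, the error is at most $D$. Conversely, project $T_n$ orthogonally along a longest edge, and let $V$ be the $(d-1)$-volume of the projection. The volume of $T_n$ is $DV/d$, and its intersection with a ball of radius $tD$ has volume at most $2tDV$. So, given $\sigma_1,\dots,\sigma_n$, the error is at most $tD$ with probability at most $2dt$. For the first claim, take $t=n^{-2}$ and use the Borel–Cantelli lemma. For the second, take $t=1/(4d)$. □

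**Second moments.** For $x\in H$, a direct computation gives $E[(Px)(Px)^{\mathsf T}]=|x|^2\Pi/d$. Hence, for all $g,x\in\mathbb R^N$,
$$\operatorname{Var}\langle g,Px\rangle=|\Pi g|^2|\Pi x|^2/d.\tag{2}$$
Given $x\in H$, we always write
$$s^2=|x|^2/N,\qquad S_k=\sum_{i\le k}x_{\sigma(i)},\qquad y_k=S_k/k,\qquad \bar y=\frac1N\sum_k y_k,$$
so that $(Mx)_k=y_k-\bar y$. By (2) and Minkowski's inequality,
$$ES_k^2\le ks^2,\qquad E|Mx|^2\le E|y|^2\le(L+1)s^2,\qquad E\bar y^2\le4s^2/N.\tag{3}$$

## 3 The almost sure rate w.r.t. the distance

Let $x_1^*\ge\dots\ge x_N^*$ be the absolute values of the coordinates of $x$, in decreasing order. Permuting $x$ does not change the law of $Mx$. So, when studying one step, we assume that $|x_j|=x_j^*$. Throughout this section,
$$\kappa=\sqrt L,\qquad K=e^{\kappa}.$$
Thus $K$ is larger than every power of $L$ and smaller than every positive power of $N$.

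We will also use the following comparison. If $\psi$ is bounded and Lipschitz, with absolute constants, and $0\le u_1\le u_2$, then
$$\sum_{e^{u_1}<k\le e^{u_2}}\frac{\psi(\ln k)}k=\int_{u_1}^{u_2}\psi(u)\,du+O(1).\tag{4}$$
This holds because the derivative of $\psi(\ln t)/t$ is $O(t^{-2})$.

**Lemma 2: upper bound.** *For fixed $0<p<2$, we have $\rho_p^2\le(2/\pi+O(L^{-1/4}))\,L/N$.*

**Proof:** Set
$$\delta=\frac{5\kappa}{L},\qquad w_j=\delta+\sin\frac{\pi\ln j}{2L},\qquad Q_+(x)=\sum_jw_j(x_j^*)^2.$$
The weights increase and lie in $[\delta,2]$. By the rearrangement inequality, $Q_+(z)\le\sum_kw_kz_k^2$ for every $z$. Fix $x\in H\setminus\{0\}$.

**Step 1: large coordinates do not come early.** Let $\Omega$ be the event that $k\sigma(k)>N/K$ for all $k$. A union bound gives $\Pr(\Omega^c)\le(L+1)/K$.

Fix $k$ and let $r=N/(Kk)$. On $\Omega$, the sum $S_k$ equals
$$S_k'=\sum_{i\le k}x_{\sigma(i)}\mathbf 1_{\sigma(i)>r}.$$
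Since $x\in H$, we have $ES_k'=-\frac kN\sum_{j\le r}x_j$. By Cauchy–Schwarz, its square is at most $ks^2/K$. By (2), $\operatorname{Var}S_k'\le\frac kN\sum_{j>r}x_j^2$. Therefore
$$E\Big[\mathbf 1_\Omega\sum_kw_ky_k^2\Big]\le\frac1N\sum_jx_j^2\Big(\sum_{N/(Kj)<k\le N}\frac{w_k}k+\frac{2(L+1)}K\Big).\tag{5}$$

**Step 2: the sine reproduces itself.** Put $v=\ln j$. In the inner sum, the terms with $k\le N/j$ contribute at most $2\kappa+2$. By (4), the others contribute
$$\delta v+\frac{2L}\pi\sin\frac{\pi v}{2L}+O(1).$$
We have $v\le L\sin(\pi v/2L)$ and $2\kappa+O(1)\le2L\delta/\pi$. So the parenthesis in (5) is at most $(2/\pi+\delta)Lw_j$, and (5) is at most $(2/\pi+\delta)(L/N)Q_+(x)$.

**Step 3: centering and iterating.** We have
$$Q_+(Mx)^{1/2}\le\Big(\sum_kw_ky_k^2\Big)^{1/2}+\sqrt{2N}\,|\bar y|.$$
By (3), the last term has second moment at most $8s^2\le8Q_+(x)/(\delta N)$. So the ratio $R=Q_+(Mx)/Q_+(x)$ satisfies
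$$E[R\mathbf 1_\Omega]\le(2/\pi+O(L^{-1/4}))\,L/N.$$
Also $ER\le L^{3/2}/N$, by (3). Hölder's inequality now gives
$$ER^{p/2}\le\big(E[R\mathbf 1_\Omega]\big)^{p/2}+(ER)^{p/2}\Pr(\Omega^c)^{1-p/2}\le\Big(\big(\tfrac2\pi+O(L^{-1/4})\big)\frac LN\Big)^{p/2}.$$
This bound is uniform in $x$, so it can be iterated. Applying it to the vectors of a basis of $H$ concludes the proof. □

For the lower bound, expectations are not enough: we need estimates that hold with high probability. These are weak when a few coordinates carry most of the norm of $x$, so we now give the largest coordinates weight zero. Put $a=L^{5/6}$ and $\ell=L-2a$, and define
$$\varphi(u)=\begin{cases}0&u\le a,\\ \sin\dfrac{\pi(u-a)}{2\ell}&a\le u\le L-a,\\ 1&u\ge L-a,\end{cases}\qquad Q_0(x)=\sum_j\varphi(\ln j)(x_j^*)^2.$$

**Lemma 3: one epoch spreads any vector.** *For every $x\in H\setminus\{0\}$, with probability $1-O(L^{-2})$, we have $Q_0(Mx)\ge L^{-5}|x|^2/N$.*

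**Proof:** Let $\gamma$ be the piecewise linear function on $[0,1]$ with values $0,1,-1,0$ at $0,\frac14,\frac34,1$, and let $g_k=\gamma(k/N)$. Since $\gamma(1-t)=-\gamma(t)$ and $g_N=0$, we have $g\in H$. The coordinates of $Bg\in H$ are at most $4$ in absolute value. Hence
$$|\langle g,Px\rangle|=|\langle Bg,Mx\rangle|\le4\sum_k|(Mx)_k|.\tag{6}$$

Generate $\sigma$ from independent uniform variables $U_1,\dots,U_N$ in $[0,1]$, by letting $\sigma^{-1}(j)$ be the rank of $U_j$. Then
$$\langle g,Px\rangle=\sum_jx_j\gamma(U_j)+\sum_jx_j\epsilon_j,\qquad \epsilon_j=\gamma(\sigma^{-1}(j)/N)-\gamma(U_j).$$
The $\epsilon_j$ are exchangeable. Given $U_j$, the variable $\sigma^{-1}(j)-1$ is binomial with parameters $N-1$ and $U_j$, so $E\epsilon_j^2=O(1/N)$. Since $x\in H$, the second sum has second moment
$$|x|^2(E\epsilon_1^2-E\epsilon_1\epsilon_2)=O(|x|^2/N).$$
The $\gamma(U_j)$ are independent and uniform in $[-1,1]$. Hyperplane sections of the unit cube have volume at most $\sqrt2$ [1], so the first sum has density at most $1/|x|$. It follows that $|\langle g,Px\rangle|\ge L^{-2}|x|$ with probability $1-O(L^{-2})$.

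By (3), we also have $|Mx|\le L^2s$ with probability $1-O(L^{-2})$. Suppose that both events hold. The $\lfloor\sqrt N\rfloor$ largest coordinates of $Mx$ contribute at most $N^{1/4}L^2s=o(L^{-2}|x|)$ to the sum in (6). So the others contribute at least $cL^{-2}|x|$, and the sum of their squares is at least $c^2L^{-4}|x|^2/N$. Their weights in $Q_0$ are at least $\varphi(L/2)=1/\sqrt2$. □

**Lemma 4: one epoch on a spread vector.** *Let $x\in H\setminus\{0\}$ satisfy $Q_0(x)\ge L^{-7}|x|^2$. Then, with probability $1-O(L^{-1/4})$,*
$$Q_0(Mx)\ge\frac{2\ell}{\pi N}\,Q_0(x).$$

**Proof:** Normalize $x$ so that $s=1$. Put
$$\tau=\frac1N\sum_{j>e^a}x_j^2,\qquad b=L^{1/5},\qquad F(\xi)=\min(\xi^2,b\tau),\qquad\varphi_k=\varphi(\ln k-\kappa).$$
The hypothesis gives $L^{-7}\le\tau\le1$. All sums over $k$ in this proof are restricted to $e^a<k\le N/K$.

**Step 1: sampling with replacement.** Let $I_1,I_2,\dots$ be independent uniform indices, and let $W_k=x_{I_1}+\dots+x_{I_k}$. Construct $\sigma$ by setting $\sigma(i)=I_i$ if this index is unused, and by drawing $\sigma(i)$ uniformly among the unused indices otherwise. Then $\sigma$ is uniform.

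Let $\mathcal C_i$ be the event that a new draw is needed at time $i$. Both $E[x_{\sigma(i)}^2\mathbf 1_{\mathcal C_i}]$ and $E[x_{I_i}^2\mathbf 1_{\mathcal C_i}]$ equal $(i-1)/N$. So $x_{\sigma(i)}-x_{I_i}$ has second moment at most $4(i-1)/N$. Its conditional mean given the past is $-S_{i-1}/(N-i+1)$. Separating the martingale part from these means and using (3), we get, for $k\le N/2$,
$$\|S_k-W_k\|_{L^2}\le\frac{\sqrt2\,k}{\sqrt N}+\frac{2k^{3/2}}N\le\frac{3k}{\sqrt N}.$$
With the bound on $\bar y$ in (3), this gives, for $k\le N/K$,
$$\big\|\sqrt k\,(Mx)_k-W_k/\sqrt k\big\|_{L^2}\le5/\sqrt K.\tag{7}$$

**Step 2: from ranks to positions.** Let $J(k)$ be the rank of $|(Mx)_k|$ in decreasing order, with ties broken arbitrarily. Then
$$Q_0(Mx)\ge\sum_k\frac{\varphi(\ln J(k))}k\,F\big(\sqrt k\,(Mx)_k\big).$$
If $J(k)\ge k/K$, then $\varphi(\ln J(k))\ge\varphi_k$. The other $k$ satisfy $1/k<1/(KJ(k))$. As $J$ is injective, the sum of $1/k$ over them is at most $(L+1)/K$.

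The function $F$ is bounded by $b$ and is $2\sqrt b$-Lipschitz. So (7) gives
$$Q_0(Mx)\ge Z-\Delta,\qquad Z=\sum_k\frac{\varphi_k}kF(W_k/\sqrt k),\tag{8}$$
with $\Delta\ge0$ and $E\Delta=O(L^2/\sqrt K)$. In particular, $\Delta\le\tau$ with probability $1-O(1/L)$.

**Step 3: conditional means.** Let
$$r_k=\max(e^a,KN/k),\qquad t_k=\frac1N\sum_{j>r_k}x_j^2\le\tau.$$
We claim that, for $k$ in our range,
$$E\big[F(W_k/\sqrt k)\,\big|\,I_1,\dots,I_{\lfloor k/L\rfloor}\big]\ge t_k-O(\tau/b).\tag{9}$$

Call a draw *large* if its index is at most $r_k$, and *small* otherwise. A draw is large with probability $q\le r_k/N\le1/K$. The value of a small draw has square at most $N/r_k\le k/K$. Its second moment is $t_k/(1-q)$. Since $x\in H$, its mean is at most $\sqrt q/(1-q)$ in absolute value. So its variance is $t_k+O(1/K)$.

Condition further on which of the draws $\lfloor k/L\rfloor+1,\dots,k$ are large, and on their values. Let $m$ be the number of small ones. Then $W_k/\sqrt k=\xi+X$, where $\xi$ is a constant and $X$ is a sum of $m$ independent centered variables bounded by $2/\sqrt K$. We have
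$$V:=EX^2=\frac mk\big(t_k+O(1/K)\big)\le2\tau,\qquad EX^4\le3V^2+4V/K=O(\tau^2).$$
There are two cases.

- If $|\xi|\ge4\sqrt\tau$, Chebyshev's inequality gives $|\xi+X|\ge2\sqrt\tau$ with probability at least $1/2$. Hence $EF(\xi+X)\ge2\tau\ge V$.
- If $|\xi|<4\sqrt\tau$, the inequality $F(t)\ge t^2-t^4/(b\tau)$ gives $EF(\xi+X)\ge V-O(\tau/b)$.

The mean of $m/k$ is at least $(1-1/K)(1-1/L)$, and $1/K=o(\tau/L)$. Averaging over the further conditioning proves (9).

**Step 4: concentration.** Let $D_k$ be $F(W_k/\sqrt k)$ minus the conditional expectation in (9). Then $|D_k|\le b\tau$, and $ED_kD_{k'}=0$ whenever $k\le k'/L$. Hence
$$E\Big(\sum_k\frac{\varphi_k}kD_k\Big)^2=O(b^2\tau^2L\ln L).$$
This sum is therefore at least $-a\tau/2$, except with probability $O(b^2L\ln L/a^2)=O(L^{-1/4})$. Outside that event, (9) gives
$$Z\ge\sum_k\frac{\varphi_kt_k}k-O(\tau L/b)-\frac{a\tau}2.\tag{10}$$

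**Step 5: summing.** Fix $j$ with $v=\ln j>a$. In $\sum_k\varphi_kt_k/k$, the coefficient of $x_j^2/N$ is the sum of $\varphi_k/k$ over $KN/j<k\le N/K$. The restriction $k>e^a$ can be dropped, since $\varphi_k=0$ for smaller $k$.

The function $\varphi(L-u)$ equals $1$ for $u\le a$, equals $\cos(\pi(u-a)/2\ell)$ on $[a,L-a]$, and vanishes afterwards. So, by (4), the coefficient is
$$\int_{2\kappa}^v\varphi(L-u)\,du+O(1)=\frac{2\ell}\pi\varphi(v)+a-2\kappa+O(1).$$
It follows that
$$\sum_k\frac{\varphi_kt_k}k\ge\frac{2\ell}{\pi N}Q_0(x)+(a-3\kappa)\tau.$$
Both $\kappa$ and $L/b$ are $o(a)$. The last term therefore absorbs the losses in (8) and (10). □

**Theorem 5: almost sure convergence rate.** *For almost every optimum, $|\hat x_n-fit^*|^{1/n}$ and $(\operatorname{diam}T_n)^{1/n}$ converge to*
$$\rho=\sqrt{\frac{2\ln d}{\pi d}}\,\Big(1+O\big((\ln d)^{-1/6}\big)\Big).$$

**Proof:** By lemmas 1 and 2, only the lower bound on $\rho$ remains. Put
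$$Q(x)=Q_0(x)+L^{-8}|x|^2,\qquad \lambda=\frac{2L}{\pi N}.$$
Note that $L^{-8}|x|^2\le Q(x)\le2|x|^2$. For $x\in H\setminus\{0\}$, let $R=Q(Mx)/Q(x)$. We have three bounds, all uniform in $x$.

- By (1), $\ln(R/\lambda)\ge-O(L)$ always.
- By lemma 3, $\ln(R/\lambda)\ge-O(\ln L)$ with probability $1-O(L^{-2})$.
- With probability $1-O(L^{-1/4})$, we have $\ln(R/\lambda)\ge-O(L^{-1/6})$.

To check the third bound, suppose first that $Q_0(x)\ge L^{-7}|x|^2$. Then $Q(x)\le(1+1/L)Q_0(x)$, and lemma 4 applies. Otherwise $Q(x)\le2L^{-7}|x|^2$, and lemma 3 gives $R\ge L^2/(2N)\ge\lambda$.

Together, the three bounds give $E\ln R\ge\ln\lambda-O(L^{-1/6})$. Summing over $n$ epochs,
$$E\ln Q(G_nx)\ge\ln Q(x)+n\big(\ln\lambda-O(L^{-1/6})\big).$$
Since $Q(G_nx)\le2\|G_n\|^2|x|^2$, we obtain $2\ln\rho\ge\ln\lambda-O(L^{-1/6})$. □

**Corollary 6: complexity w.r.t. the number of fitness evaluations.** *For almost every optimum, the number of evaluations after which the error stays below $\epsilon$ is asymptotic to $c_d\ln(1/\epsilon)$ as $\epsilon\to0$, where*
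$$c_d=\frac{2d}{\ln d-\ln\ln d+\ln(\pi/2)+o(1)}\qquad(d\to\infty).$$

**Proof:** An epoch costs $d+1$ evaluations, so $c_d=(d+1)/\ln(1/\rho)$. □

**Remark: comparison with the entropy bound.** For epochs with $d+1$ evaluations and $(d+1)!$ outcomes, the lower bound of [11, theorem 1] corresponds to the constant $d(d+1)/\ln((d+1)!)\sim d/\ln d$. The algorithm misses it by a factor tending to $2$. For selection among the offspring, the lower bound of [11, section 4] corresponds to $d/\ln2$. So a gain of order $\ln d$ over selection holds in distance as well as in volume.

## 4 Convergence rates in expectation: why the mean square gives another constant

The proof of lemma 2 discards the rare epochs in which an outlying vertex is ranked among the best. These epochs change the constant in the second moment. For higher moments they change the power of $d$.

**Theorem 7: all the moments of the error.** *Fix $p>0$, and let $\zeta$ be the Riemann zeta function. As $d\to\infty$,*
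$$\rho_p\sim\begin{cases}\sqrt{2\ln d/(\pi d)}&\text{if }p<2,\\[2pt] \sqrt{\ln d/d}&\text{if }p=2,\\[2pt] (\zeta(p-1)/d)^{1/p}&\text{if }p>2.\end{cases}$$
*Moreover, in every dimension, $\rho_2^2=\big((1+1/N)h_N-2\big)/d$, where $h_N=\sum_{k\le N}1/k$.*

For $d=2$, the last formula gives $2/9$. That case is equivalent to an identity of Diaconis and Miclo [4].

**Proof:** The case $p<2$ follows from lemma 2, theorem 5 and $\rho\le\rho_p$.

For $p=2$, identity (2) gives $E|Mx|^2=|x|^2\|\Pi A\Pi\|_F^2/d$ for all $x\in H$, where $\|\cdot\|_F$ is the Frobenius norm. We have $\Pi A\Pi=\Pi A$ and $(AA^{\mathsf T})_{kl}=1/\max(k,l)$. Hence
$$\|\Pi A\|_F^2=h_N-\frac1N\sum_{k,l}\frac1{\max(k,l)}=h_N-2+\frac{h_N}N.$$

Now let $p>2$, and write $[x]_p=(\frac1N\sum_j|x_j|^p)^{1/p}$.

**Step 1: centering is negligible.** The expectation of a convex function of a sample sum does not decrease when sampling without replacement is changed to sampling with replacement [7, theorem 4]. With the Marcinkiewicz–Zygmund inequality, this gives, for $x\in H$,
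$$\|y_k\|_{L^p}\le Ck^{-1/2}[x]_p,\qquad\text{and so}\qquad\big\|[y]_1\big\|_{L^p}\le2CN^{-1/2}[x]_p.\tag{11}$$
Since $|\bar y|\le[y]_1$, we also have
$$[Mx]_1\le2[y]_1,\qquad\big|[Mx]_p-[y]_p\big|\le[y]_1.\tag{12}$$

**Step 2: the first averages dominate.** For real numbers $u_1,\dots,u_k$, comparing with the term of largest modulus gives
$$\Big|\,\big|\textstyle\sum_iu_i\big|^p-\sum_i|u_i|^p\Big|\le C_k\sum_{i\ne j}|u_i|^{p-1}|u_j|.$$
Therefore $E|S_k|^p=k[x]_p^p+O_k([x]_p^{p-1}[x]_1)$.

Fix $0<\epsilon<1/6$. In $N\,E[y]_p^p=\sum_kk^{-p}E|S_k|^p$, use this estimate up to a large constant $k_0(\epsilon)$. Beyond $k_0$, use (11) and the convergence of $\sum k^{-p/2}$. With Young's inequality, we obtain
$$\big|N\,E[y]_p^p-\zeta(p-1)[x]_p^p\big|\le\epsilon[x]_p^p+C_\epsilon[x]_1^p.\tag{13}$$

**Step 3: iterating.** Start from $x=e_i-e_N$ with $i<N$. These vectors form a basis of $H$. Put
$$\alpha_n=E[G_nx]_p^p,\qquad\eta_n=E[G_nx]_1^p.$$
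We show by induction that $C_\epsilon\eta_n\le\epsilon\alpha_n$ for all $n$, provided that $N$ is large in terms of $p$ and $\epsilon$.

For $n=0$, we have $\eta_0/\alpha_0=(2/N)^{p-1}$. Suppose that the inequality holds for $n$. Since $N^{-1/2}=o(N^{-1/p})$, estimates (11)–(13) and Minkowski's inequality give
$$\big|N\alpha_{n+1}/\alpha_n-\zeta(p-1)\big|\le3\epsilon.\tag{14}$$
In particular $\alpha_{n+1}\ge\alpha_n/(2N)$. By (11) and (12), $\eta_{n+1}=O(N^{-p/2})\alpha_n$. So $\eta_{n+1}/\alpha_{n+1}=O(N^{1-p/2})$, which completes the induction.

Thus (14) holds for all $n$, and $|N\rho_p^p-\zeta(p-1)|\le3\epsilon$. □

## 5 Flatness: what about the width?

For the thinnest direction of the cell, the second moment does give the correct constant. The reason is that the fourth powers of the coordinates contract, by a factor close to $9/10$, relative to the squared second moment.

**Theorem 8: almost sure rate of the width.** *Let $\beta=2N(N+1)/3$. For almost every optimum, $(\operatorname{width}T_n)^{1/n}$ converges to $\rho_{\min}$, and*
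$$\beta^{-1/2}\le\rho_{\min}\le\beta^{-1/2}\big(1+O(L/N)\big).$$
*In particular, $\rho_{\min}\sim\sqrt{3/2}/d$.*

**Proof:** We study the transpose of $G_n^{-1}$, which is $BP_n\cdots BP_1$. For $z\in H$, identity (2) gives
$$E|BPz|^2=\frac{2|z|^2}{N-1}\sum_{k<N}k^2+N|z|^2=\beta|z|^2.$$
Jensen's inequality then gives $\rho_{\min}\ge\beta^{-1/2}$.

For the other bound, start from any unit vector of $H$ and iterate $z\mapsto z'=\beta^{-1/2}BPz$. Put $Y=\sum_jz_j^2$ and $R=\sum_jz_j^4\le Y^2$. We write $Y',R'$ for their values after one step and $Y_n,R_n$ for their values after $n$ steps. The sequence $(Y_n)$ is a martingale with $Y_0=1$.

**Step 1: fourth powers.** Let $u=Pz$. Since $\sum z_j=0$,
$$E(u_1-u_2)^4=\frac{2NR+6Y^2}{N(N-1)},\qquad Eu_N^4=\frac RN.$$
Using $\sum_{k<N}k^4\le N^5/5$ and $\beta^2\ge4N^4/9$, we get
$$ER'\le\Big(\frac9{10}+O(1/N)\Big)R+\frac{3Y^2}N\le\frac{19}{20}R+\frac{3Y^2}N.\tag{15}$$

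**Step 2: variance of the norm.** We have
$$\beta Y'=\sum_{k\le N}\big(k^2+(k-1)^2\big)u_k^2-2\sum_{k<N}k^2u_ku_{k+1}.$$
By (2), the first sum has variance $O(N^4R)$. For the second, write $(N)_i=N(N-1)\cdots(N-i+1)$. Then
$$Eu_1^2u_2^2=\frac{Y^2-R}{(N)_2},\qquad Eu_1^2u_2u_3=\frac{2R-Y^2}{(N)_3},\qquad Eu_1u_2u_3u_4=\frac{3Y^2-6R}{(N)_4}.$$
The square of the second sum contains $O(N)$ terms of each of the first two types and $O(N^2)$ of the third. Its expectation is therefore $O(N^3Y^2)$. So there is an absolute constant $C_0$ such that
$$EY'^2\le Y^2+C_0(R+Y^2/N).$$
By (15), the quantity $\Psi=Y^2+20C_0R$ then satisfies $E\Psi'\le(1+61C_0/N)\Psi$. After $N$ steps,
$$EY_N^2\le C_1:=(1+20C_0)e^{61C_0}.$$

**Step 3: stopping and restarting.** Stop at the first time $\theta$ at which $Y_\theta<1/2$, or at $\theta=N$ if this comes first. By optional stopping and Cauchy–Schwarz,
$$1=EY_\theta\le\tfrac12+\sqrt{C_1\Pr(\theta=N)}.$$
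So $\Pr(\theta=N)\ge c:=1/(4C_1)$. By (1), we always have $Y_\theta\ge1/(8\beta)$.

Repeat this construction from the current vector, rescaled to norm one. Let $\theta_m$ be the total time after $m$ such blocks. Each block has length $N$ with conditional probability at least $c$. By the strong law for bounded martingale differences, $\liminf\theta_m/m\ge cN$ almost surely. For the sequence without rescaling, we have $Y_{\theta_m}\ge(8\beta)^{-m}$.

Since $\|G_n^{-1}\|^2\ge\beta^nY_n$, letting $n\to\infty$ along the times $\theta_m$ gives
$$-2\ln\rho_{\min}\ge\ln\beta-\frac{\ln(8\beta)}{cN},$$
which is the required bound. □

**Corollary 9: the shape of a typical cell.** *For almost every optimum,*
$$\lim_{n\to\infty}\Big(\frac{\operatorname{diam}T_n}{\operatorname{width}T_n}\Big)^{1/n}=(1+o(1))\sqrt{\frac{4d\ln d}{3\pi}}\qquad(d\to\infty).$$
*Moreover, for every $t>1$, at most $N/\ln t$ of the $d$ singular values of $G_n$ have a rate per epoch larger than $t/N$.*

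**Proof:** The first claim follows from theorems 5 and 8. For the second, the rates $\rho^{(1)},\dots,\rho^{(d)}$ of the singular values exist, by [6] applied to exterior powers. Their product is $|\det M|=1/N!$, and each is at least $\beta^{-1/2}\ge1/N$. So the numbers $\ln(N\rho^{(i)})$ are nonnegative, and their sum is $\ln(N^d/N!)\le N$. □

## 6 Conclusion

The full-ranking simplex algorithm extracts all the information that a ranking of $d+1$ points can carry, but it distributes this information unevenly among directions. Most axes of the cell shrink by a factor of order $1/d$ per epoch (section 5). The longest axis, which governs the error, shrinks only by $\sqrt{2\ln d/(\pi d)}$ (section 3). Compared with the entropy bound, the number of evaluations is asymptotically multiplied by $2$ for almost sure convergence, and by $\max(2,p)$ for convergence in $L^p$ (section 4).

These results are asymptotic in the dimension, and the error term of theorem 5 is too large to give useful values for small $d$. We have not determined the individual rates between the two extremes. It would be interesting to know how the rate of the $k$-th axis passes from $\sqrt{2\ln d/(\pi d)}$ to $\sqrt{3/2}/d$.
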